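# A Short Proof of the Hyper-Node Conditions for Localizing Failed Links under Cyber-Physical Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a cyber-physical attack splits a power grid into islands, the operator must find the disconnected lines without knowing how the power injections in the attacked area were curtailed. Huang, He, Chaudhuri and La Porta proposed a linear program for this task, and proved three theorems on when rounding its solution gives the correct status of a link. The theorems assume the DC power flow model and known post-attack phase angles that differ across every link of the attacked area. Their proofs use Gale's theorem of the alternative and four constructions of multiplier vectors. We derive all three theorems, with unchanged hypotheses and constants, from one elementary inequality for the error of the solution. When the separation condition of the main theorem is strict, the same inequality also bounds the numbers of misses and false alarms.

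**Index Terms:** Power grid state estimation, cyber-physical attack, failure localization, linear programming.

## I. Introduction

A joint cyber-physical attack disconnects transmission lines and blocks the reports that would reveal the damage. The control center must then infer the failed lines from the power flow equations. Islanding makes this harder, because load or generation inside the attacked area may be shed by amounts that cannot be observed.

Huang, He, Chaudhuri and La Porta [1] estimate the failures and the shedding together by a linear program (LP). Their guarantees are stated in terms of the flows across the boundaries of connected node sets, called *hyper-nodes*. Theorems V.1 and V.2 of [1] each use one hyper-node. Theorem V.3, which we call the main theorem, uses a weighted family of hyper-nodes and also exploits the optimality of the LP solution.

The proofs in [1] treat one link at a time. They reparametrize the LP, express the misclassification of the link as a block system of inequalities, and construct a certificate of infeasibility that is checked row by row. Our goal is to replace these steps by a direct estimate that covers all links at once.

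### A. Related Work

Soltan, Yannakakis and Zussman [2] gave graph-theoretic recovery conditions for a grid that stays connected. With known injections and phase angles, localization is a sparse recovery problem for an incidence matrix, for which Zhao et al. [3] characterized the supports recoverable by $\ell_1$ minimization.

The closest work to ours is [1], from which we take the model, the algorithm and the recovery conditions. Its sequel [4] restates the two single-hyper-node theorems and obtains conditions testable by the operator, again by constructing certificates. The same authors study the problem further in [5], of which we have consulted only part of the abstract. Ren et al. [6] use a version of the LP with learned costs. We know of no proof of the main theorem other than the one in [1].

Our method is classical. Subtracting a threshold so that every term of a sum becomes nonnegative is the usual proof of the Neyman–Pearson lemma [7]. It also underlies reduced-cost fixing in integer programming, which goes back to [8]. The sign pattern of the error around a binary vector is the basis of the binary null space property [9], [10]. The weights and thresholds that we use for the three theorems already occur in the certificates of [1]. Our contribution is the shorter argument built on them.

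### B. Summary of Contributions

We work in the DC model of Section II, with known post-attack phase angles that differ across each link of the attacked area (Assumption 1).

1. We prove the main theorem of [1] and its two companions from a single inequality (Lemma III.1). The proofs use no result from [1] or elsewhere.
2. If the separation condition of the main theorem is strict, we bound the total numbers of misses and false alarms (Corollary III.1).
3. We give short proofs of the two special cases treated in [1] (Corollaries III.2 and III.3).

The results of [1] on recovering phase angles and on known injections, which carry over those of [2], are neither used nor reproved here.

**Roadmap.** Section II sets up the model. Section III recalls the algorithm and proves the three theorems, and Section IV concludes. The corollaries are proved in the appendix.

## II. Problem Formulation

### A. Power Grid Model

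The grid is a connected undirected graph $G=(V,E)$ in which link $(u,v)$ has reactance $r_{uv}=r_{vu}$. In the DC model, the phase angles $\theta$ and the active power injections $p$ satisfy

$$p_u=(B\theta)_u:=\sum_{v:(u,v)\in E}\frac{\theta_u-\theta_v}{r_{uv}},\qquad u\in V. \tag{1}$$

Node $u$ is a *generator* if $p_u>0$ and a *load* otherwise.

### B. Attack Model

The attacked area is an induced subgraph $H=(V_H,E_H)$. A nonempty set $F\subseteq E_H$ of links fails, and the links in $E_1:=E_H\setminus F$ remain operational. The post-attack angles $\theta'$ and injections $p'$ satisfy (1) on the graph with $F$ deleted. Injections can only be curtailed toward zero:

$$\Delta_u^*:=p_u-p_u'\ \in\ I_u:=[\min\{0,p_u\},\ \max\{0,p_u\}]. \tag{2}$$

### C. State Estimation Problem

**Notation.** From now on, nodes range over $V_H$ and links over $E_H$. Let $x^*\in\{0,1\}^{E_H}$ be the indicator vector of $F$. Define

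$$\tilde D_{u,e}:=\frac{\theta'_u-\theta'_v}{r_{uv}}\quad\text{if } e=(u,v), \tag{3}$$

and $\tilde D_{u,e}:=0$ if $u$ is not an endpoint of $e$. This is the flow leaving $u$ on $e$. For a failed link it is the hypothetical flow that the angles $\theta'$ would produce.

**Goal.** Given the pre-attack grid, $H$, $p$, $\theta$ and $\theta'$, find $F$ without knowing $\Delta^*$ on $V_H$.

## III. Localizing Failed Links with Unknown Active Powers

### A. Solution

We recall the method of [1]. Deleting $F$ in (1) gives $p'_u=(B\theta')_u-\sum_{e\in F}\tilde D_{u,e}$. Hence the true pair $(x^*,\Delta^*)$ solves

$$\Delta_u=\big(B(\theta-\theta')\big)_u+\sum_e\tilde D_{u,e}\,x_e,\qquad u\in V_H. \tag{4}$$

By (2), it is feasible for the linear program

$$\text{(P1)}\qquad \min_{x,\Delta}\ \sum_e x_e\quad\text{s.t.}\quad (4),\quad \Delta_u\in I_u\ \ \forall u,\quad 0\le x_e\le 1\ \ \forall e. \tag{5}$$

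**Algorithm 1** ([1]). Given $\eta\in(0,1)$, compute an optimal solution $(x,\Delta)$ of (P1) and output $\hat F:=\{e: x_e\ge\eta\}$.

### B. Analysis

Fix any optimal solution $(x,\Delta)$. It need not be unique. We keep the standing assumption of [1] throughout.

**Assumption 1.** Every link $(u,v)\in E_H$ has $\theta'_u\ne\theta'_v$.

#### 1) Main Results

The distances from $\Delta_u^*$ to the two ends of $I_u$ are

$$g_u^{+}:=\max\{0,p_u\}-\Delta_u^*,\qquad g_u^{-}:=\Delta_u^*-\min\{0,p_u\}. \tag{6}$$

They are written $g_{D,u}$ and $g_{D,-u}$ in [1]. Subtracting (4) for $(x^*,\Delta^*)$ from (4) for $(x,\Delta)$ gives, for either sign $\sigma$,

$$\sum_e\sigma\tilde D_{u,e}\,(x_e-x_e^*)=\sigma(\Delta_u-\Delta_u^*)\le g_u^{\sigma}. \tag{7}$$

We will apply the following lemma to nonnegative combinations of these inequalities.

**Lemma III.1.** *Let $w\in\mathbb R^{E_H}$ and $f\in\mathbb R$ satisfy $\sum_e w_e(x_e-x_e^*)\le f$, and let $\lambda\ge0$ satisfy*

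$$w_e\le-\lambda\le w_{e'}\qquad\text{for } e\in F\text{ and } e'\in E_1,\text{ respectively}. \tag{8}$$

*Then*

$$\sum_e|w_e+\lambda|\,|x_e-x_e^*|\le f. \tag{9}$$

*In particular, $e\in F$ lies in $\hat F$ if $f<(1-\eta)|w_e+\lambda|$, and $e'\in E_1$ lies outside $\hat F$ if $f<\eta\,|w_{e'}+\lambda|$.*

*Proof.* Both $w_e+\lambda$ and $x_e-x_e^*$ are nonpositive on $F$ and nonnegative on $E_1$. So the left side of (9) equals

$$\sum_e w_e(x_e-x_e^*)+\lambda\sum_e(x_e-x_e^*).$$

The first sum is at most $f$. The second is at most $0$, since $x$ is optimal and $x^*$ is feasible. This proves (9).

A missed link has $|x_e-x_e^*|>1-\eta$, and a false alarm has $|x_{e'}-x_{e'}^*|\ge\eta$. Under the stated conditions, the term of such a link in (9) would exceed $f$ by itself. ∎

**Definition III.1** ([1]). A *hyper-node* is a set $U\subseteq V_H$ whose induced subgraph in $H$ is connected.

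Let $E_U$ be the set of links of $H$ joining $U$ to $V_H\setminus U$. Put $\tilde D_{U,e}:=\sum_{u\in U}\tilde D_{u,e}$. By (3) and Assumption 1, this is nonzero exactly when $e\in E_U$.

Set $\sigma_U:=+1$ in either of the following cases, and $\sigma_U:=-1$ otherwise:

- some $l\in E_U\cap F$ has $\tilde D_{U,l}<0$;
- $E_U\cap F=\emptyset$ and some $l\in E_U$ has $\tilde D_{U,l}>0$.

This sign records the case distinctions in the definitions of [1], which then read

$$
\begin{aligned}
S_U&:=\{e\in E_U\cap E_1:\ \tilde D_{U,e}\tilde D_{U,l}>0\text{ for some }l\in E_U\cap F\},\\
f_{U,0}&:=\max_{e\in S_U}|\tilde D_{U,e}|,\qquad
f_{U,1}:=\min_{e\in E_U\cap F}|\tilde D_{U,e}|,\qquad
f_{U,g}:=\sum_{u\in U}g_u^{\sigma_U}.
\end{aligned}\tag{10}
$$

A maximum over the empty set is $0$, and $f_{U,1}$ is used only when $E_U\cap F\neq\emptyset$. Summing (7) over $u\in U$ gives

$$\sum_e\sigma_U\tilde D_{U,e}\,(x_e-x_e^*)\le f_{U,g}. \tag{11}$$

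The two theorems on a single hyper-node are the case $\lambda=0$ of the lemma.

**Theorem III.1** ([1, Theorem V.1]). *Let $U$ be a hyper-node and $l\in E_U\cap F$. Then $l\in\hat F$ provided that*

1. *$\tilde D_{U,e}$ has the same sign for all $e\in E_U\cap F$,*
2. *$S_U=\emptyset$, and*
3. *$f_{U,g}<(1-\eta)|\tilde D_{U,l}|$.*

*Proof.* Put $w_e:=\sigma_U\tilde D_{U,e}$, which vanishes outside $E_U$. It is negative on $E_U\cap F$ by condition 1, and therefore nonnegative on $E_U\cap E_1$ by condition 2. Apply Lemma III.1 to (11) with $\lambda=0$. ∎

**Theorem III.2** ([1, Theorem V.2]). *Let $U$ be a hyper-node and $l\in E_U\cap E_1$. Then $l\notin\hat F$ provided that*

1. *$\tilde D_{U,e}$ has the same sign for all $e\in E_U\cap E_1$,*
2. *$S_U=\emptyset$ (which is automatic if $E_U\cap F=\emptyset$), and*
3. *$f_{U,g}<\eta\,|\tilde D_{U,l}|$.*

*Proof.* Let $s$ be the sign in condition 1. Since $l\notin S_U$, the number $\tilde D_{U,e}$ has sign $-s$ for every $e\in E_U\cap F$. Hence $\sigma_U=s$, whether or not $E_U\cap F$ is empty. So $w_e:=\sigma_U\tilde D_{U,e}$ satisfies (8) with $\lambda=0$, and Lemma III.1 applies to (11). ∎

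The main theorem allows operational links to cross a boundary in the same direction as the failed ones.

**Definition III.2** ([1]). A hyper-node $U$ is *fail-cover* if $E_U\cap F$ is nonempty and $\tilde D_{U,e}$ has the same sign for all $e\in E_U\cap F$.

For a set $T$ of fail-cover hyper-nodes, which may overlap, define

$$
\begin{aligned}
R_U&:=\frac{\max_{U'\in T}f_{U',1}}{f_{U,1}}>0\qquad(U\in T),\\
\tilde D_{T,e}&:=\sum_{U\in T}R_U\,\sigma_U\tilde D_{U,e},\qquad
f_{T,g}:=\sum_{U\in T}R_U\,f_{U,g},\\
S_T&:=\{e'\in E_1:\ \tilde D_{T,e'}\tilde D_{T,e}>0\text{ for some }e\in F\},\\
f_{T,0}&:=\max_{e'\in S_T}|\tilde D_{T,e'}|,\qquad
f_{T,1}:=\min_{e\in F}|\tilde D_{T,e}|.
\end{aligned}\tag{12}
$$

The classes $T_n$ and $T_p$ of [1] consist of the members with $\sigma_U=+1$ and $\sigma_U=-1$, respectively.

**Theorem III.3** (main theorem; [1, Theorem V.3]). *Let $T$ be a set of fail-cover hyper-nodes such that*

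1. *$f_{T,1}\ge f_{T,0}$ (separation), and*
2. *$F\subseteq\bigcup_{U\in T}E_U$.*

*Then a link $e\in F$ lies in $\hat F$ whenever*

$$f_{T,g}<(1-\eta)\big(|\tilde D_{T,e}|-f_{T,0}\big), \tag{13}$$

*and a link $e'\in E_1$ lies outside $\hat F$ whenever*

$$f_{T,g}<\begin{cases}\eta\,\big(f_{T,1}+|\tilde D_{T,e'}|\big)&\text{if }e'\notin S_T,\\[2pt] \eta\,\big(f_{T,1}-|\tilde D_{T,e'}|\big)&\text{if }e'\in S_T.\end{cases} \tag{14}$$

*Proof.* Put $w_e:=\tilde D_{T,e}$. Adding the inequalities (11) with weights $R_U$ gives $\sum_e w_e(x_e-x_e^*)\le f_{T,g}$.

For $U\in T$ and $e\in F$, the fail-cover property gives $\sigma_U\tilde D_{U,e}\le0$, strictly if $e\in E_U$. So $w<0$ on $F$ by condition 2, and therefore $S_T=\{e'\in E_1:w_{e'}<0\}$. With condition 1, this gives

$$w_e\le-f_{T,1}\le-f_{T,0}\le w_{e'}\qquad(e\in F,\ e'\in E_1). \tag{15}$$

Thus Lemma III.1 applies for every $\lambda\in[f_{T,0},f_{T,1}]$. For $\lambda=f_{T,0}$, its condition on $e$ is (13). For $\lambda=f_{T,1}$, its condition on $e'$ is $f_{T,g}<\eta(f_{T,1}+w_{e'})$, which is (14). ∎

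*Remark:* Lemma III.1 is an instance of weak duality, and $\lambda$ plays the role of the multiplier $z_*$ in [1]. The link multipliers, which [1] assigns and verifies case by case for each target link, all equal $|w_e+\lambda|$. Once the error is kept in the sum (9), they no longer need to be introduced, and neither does the block system to which they belong.

**Example 1.** Let $G=H$ be a triangle on $a,b,c$ with unit reactances, and let $F=\{ab\}$. In the node order $(a,b,c)$, take $p=p'=(-1,1,0)$ and $\theta'=(0,2,1)$. For $T=\{\{a\}\}$ we get $w=(-2,-1,0)$ on $(ab,ac,bc)$ and $f_{T,g}=0$. Taking $\lambda=3/2$ in (9) forces $x=x^*=(1,0,0)$. Optimality is needed here, because $x=(1/2,1,1)$ with $\Delta=0$ is also feasible.

Theorem III.3 uses only one term of (9) at a time. Keeping the other terms bounds the number of mistakes, even when (13) or (14) fails (see the appendix).

**Corollary III.1.** *Let $T$ be as in Theorem III.3, with $f_{T,1}>f_{T,0}$. Then*

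$$|F\setminus\hat F|\le\frac{f_{T,g}}{(1-\eta)(f_{T,1}-f_{T,0})},\qquad |\hat F\setminus F|\le\frac{f_{T,g}}{\eta\,(f_{T,1}-f_{T,0})}. \tag{16}$$

#### 2) Special Cases

*No islanding:* In the model of [1], the injections do not change if the grid stays connected, so $\Delta^*=0$.

**Corollary III.2** ([1, Corollary V.1] and the remark after it). *Suppose that $\Delta^*=0$ on $V_H$, and that $V_H$ consists only of loads or only of generators. Then Algorithm 1 gives the correct status of every link that lies on no cycle of $H$. In particular, $\hat F=F$ if $H$ is acyclic.*

*Islanding:* Call the node sets of the components of $(V_H,E_1)$ the *islands* of $H$.

**Corollary III.3** ([1, Corollary V.2]). *Let $\mathcal L$ be a set of islands, and suppose that every failed link joins two different islands, at least one of them in $\mathcal L$. Let $W$ be the set of endpoints of failed links that lie in islands of $\mathcal L$. Then $\hat F=F$ provided that*

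1. *for each $U\in\mathcal L$, $\tilde D_{U,e}$ has the same sign for all $e\in E_U$,*
2. *$f_{\{v\},0}<f_{\{v\},1}$ for all $v\in W$, and*
3. *$f_{\{v\},g}=0$ for all $v\in W$.*

## IV. Conclusion

In the DC model with known phase angles and under Assumption 1, the hyper-node theorems of [1] follow from three facts about the error $x-x^*$. Its sign on each link is fixed by the true status of the link, its sum is nonpositive, and the flow it carries out of a node is limited by the range of that node's injection. Together these give (9). The choices $\lambda=0$, $f_{T,0}$ and $f_{T,1}$ yield the three theorems and, under strict separation, bounds on the numbers of misclassified links.

## References

[1] Y. Huang, T. He, N. R. Chaudhuri, and T. La Porta, "Power grid state estimation under general cyber-physical attacks," arXiv:2009.02377. Preliminary version in *IEEE SmartGridComm*, 2020. Theorem numbers refer to the extended arXiv version.

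[2] S. Soltan, M. Yannakakis, and G. Zussman, "Power grid state estimation following a joint cyber and physical attack," *IEEE Transactions on Control of Network Systems*, vol. 5, no. 1, pp. 499–512, 2018.

[3] M. Zhao, M. D. Kaba, R. Vidal, D. P. Robinson, and E. Mallada, "Sparse recovery over graph incidence matrices," arXiv:1803.09631, 2018.

[4] Y. Huang, T. He, N. R. Chaudhuri, and T. La Porta, "Verifiable failure localization in smart grid under cyber-physical attacks," arXiv:2101.07129, 2021.

[5] Y. Huang, T. He, N. R. Chaudhuri, and T. La Porta, "Line state estimation under cyber-physical attacks: Theory and algorithms," authors' manuscript, Pennsylvania State University, 2022.

[6] J. Ren, K. Zhao, G. Zhang, X. Liu, C. Zhai, and G. Xiao, "Fault localization and state estimation of power grid under parallel cyber-physical attacks," arXiv:2503.05797, 2025.

[7] J. Neyman and E. S. Pearson, "On the problem of the most efficient tests of statistical hypotheses," *Philosophical Transactions of the Royal Society A*, vol. 231, pp. 289–337, 1933.

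[8] G. Dantzig, R. Fulkerson, and S. Johnson, "Solution of a large-scale traveling-salesman problem," *Journal of the Operations Research Society of America*, vol. 2, no. 4, pp. 393–410, 1954.

[9] M. Stojnic, "Recovery thresholds for $\ell_1$ optimization in binary compressed sensing," in *IEEE International Symposium on Information Theory*, 2010.

[10] S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, "Compressed sensing for finite-valued signals," arXiv:1609.09450, 2016.

## Appendix: Additional Proofs

*Proof of Corollary III.1.* Let $w_e=\tilde D_{T,e}$ and $\gamma:=f_{T,1}-f_{T,0}$. By (15), for $\lambda=f_{T,0}$ each missed link contributes at least $(1-\eta)\gamma$ to the sum in (9). For $\lambda=f_{T,1}$, each false alarm contributes at least $\eta\gamma$. In both cases the sum is at most $f_{T,g}$. ∎

*Proof of Corollary III.2.* Let $l$ lie on no cycle of $H$, and let $U$ and $U'$ be the node sets of the two components of $H-l$ that contain its endpoints. Then $E_U=E_{U'}=\{l\}$ and $\tilde D_{U,l}=-\tilde D_{U',l}\ne0$, so $\sigma_U=-\sigma_{U'}$.

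By (6), $g^+$ vanishes on $V_H$ if all nodes are loads, and $g^-$ vanishes if all are generators. Hence $f_{U,g}=0$ or $f_{U',g}=0$. The corresponding hyper-node satisfies Theorem III.1 if $l\in F$, and Theorem III.2 if $l\in E_1$. ∎

*Proof of Corollary III.3.* As in [1], we use the singletons $\{v\}$ with $v\in W$, writing $v$ for $\{v\}$ in subscripts. By condition 1 each is fail-cover, and $\sigma_v$ depends only on the island containing $v$. Put

$$w_e:=\sum_{v\in W}\frac{\sigma_v\tilde D_{v,e}}{f_{v,1}},\qquad \rho:=\max_{v\in W}\frac{f_{v,0}}{f_{v,1}}.$$

Condition 2 gives $0\le\rho<1$. Condition 3 and (11) give $\sum_e w_e(x_e-x_e^*)\le0$.

A failed link $e$ has at least one endpoint in $W$, and each such endpoint contributes at most $-1$ to $w_e$. So $w_e\le-1$.

An operational link $e'$ has both endpoints in one island, so at most one of them contributes a negative amount to $w_{e'}$. If $v$ does, then $e'\in S_v$ and the contribution is at least $-\rho$. So $w_{e'}\ge-\rho$.

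For $\rho<\lambda<1$, condition (8) therefore holds strictly. All coefficients in (9) are then positive and $f=0$, so $x=x^*$. ∎
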